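# Beyond the Monte Carlo Rate: Uniform-in-Time Propagation of Chaos in Shallow Neural Networks under Slow Loss Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasgow and Bruna showed that a width-$m$ shallow network tracks its mean-field limit for all time, with squared error $\tilde O(m^{-\min(1,c/6)})$, when the mean-field loss decays like $t^{-c}$ with $c>2$. We prove a stability theorem with a weaker hypothesis and a stronger conclusion. Under their assumptions it gives the error $\tilde O(m^{-1}+\eta^2+\sqrt{d/n})$, for step size $\eta$ and $n$ samples.

When the mean-field density on the sphere stays bounded below, training also *removes* the sampling error. For analytic activations in fixed dimension, trained on the population loss, every $c>1$ is enough. The error at time $t$ is then $1/(mt)$ up to logarithms, down to a floor of $\exp(-m^{1/(3d+6)})$. So loss $\epsilon$ requires only $\operatorname{polylog}(1/\epsilon)$ neurons. The density condition is automatic under their decay assumption and uniform initialization. We also answer their question about observables other than the loss.

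## 1 Introduction

**Finite and infinite width:** Consider the network $\frac1m\sum_i\sigma(w_i^\top x)$, with i.i.d. initial weights, trained by gradient descent on the square loss. As $m\to\infty$, the empirical law $\hat\rho_t$ of its weights approaches a Wasserstein gradient flow $\rho_t$ [CB18, MMN18, RV18]. Write $f_\rho$ for the function represented by a law $\rho$, and $\mathcal L_t$ for the excess loss of $\rho_t$. To transfer a convergence guarantee from $\rho_t$ to the network, one must bound $\|f_{\hat\rho_t}-f_{\rho_t}\|^2$ over long times.

**Uniform-in-time bounds and two barriers:** Glasgow and Bruna [GB26, Theorem 2] obtain such a bound without adding noise, assuming that
$$S_0:=1+\int_0^\infty\sqrt{\mathcal L_t}\,dt<\infty .$$
For $\mathcal L_t=O(t^{-c})$ with $c>2$, their bound is $(d/m)^{\min(1,c/6)}+\eta^{1/2}+\epsilon_n^{1/2}$, up to logarithms and $e^{O(S_0)}$. Here $\epsilon_n\approx\sqrt{d/n}$.

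Two barriers limit any improvement. First, the error at initialization already has order $1/m$. Second, Wang and Yang [WY26] show that for every $0<c<2$ the worst-case error decays only like a power of $1/\log m$.

**Our Contributions:** Both barriers can be passed if the neurons remain spread out: the initial error does not persist, and the threshold moves from $c=2$ to $c=1$. Call a flow on $\mathbb S^{d-1}$ *diffuse* if $\rho_t\ge\lambda_0\,\mathrm{Unif}$ for some $\lambda_0>0$ and all $t$.

**Theorem 1** (Informal version of Corollaries 5 and 6). *Fix a problem on the sphere whose flow is diffuse and has $\mathcal L_t=O(t^{-c})$. Train by gradient flow on the population loss. Each of the following holds with probability $1-1/m$, for all $t\ge0$.*

1. *If $\sigma$ has $k\ge3$ derivatives, $\alpha_k:=\frac{2k-4}{2k+d-3}$ and $c>2-\alpha_k$, then*
$$\|f_{\hat\rho_t}-f_{\rho_t}\|^2=\tilde O\Big(\frac1{m(1+t)^{\alpha_k}}+m^{-1-\frac{k-2}{d+1}}\Big).$$
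2. *If $\sigma$ is analytic in a strip and $c>1$, then*
$$\|f_{\hat\rho_t}-f_{\rho_t}\|^2=O\Big(\frac{\operatorname{polylog}(m+t)}{m(1+t)}+e^{-m^{1/(3d+6)}}\Big).$$

*If $\rho_0$ is uniform and $S_0<\infty$, the flow is automatically diffuse and one may take $c=2$.*

The case $k=3$ is the smoothness assumed in [GB26]. So in their spherical setting, with uniform initialization, the final loss is already polynomially smaller than $1/m$. The constants in Theorem 1 depend on the problem and are not claimed to be polynomial in $d$.

Theorem 1 follows from a single estimate, Theorem 4, which also covers $\mathbb R^d$, finite samples and positive step sizes. It has three further consequences.

- Under the assumptions of [GB26] alone, the error is $e^{O(S_0)}\tilde O(m^{-1}+\eta^2+\epsilon_n)$ (Corollary 5).
- For polynomial activations with uniform initialization and $S_0=O(\log d)$, width $\operatorname{poly}(d,\log\frac1\epsilon)$ gives loss $\epsilon$ (Corollary 7). The guarantee in [GB26] is $\operatorname{poly}(d/\epsilon)$.
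- For nondegenerate analytic features, all smooth observables are tracked for all time at the rate $m^{-1/2+o(1)}$ (Corollary 8). Whether other observables can be tracked is the first open question of [GB26]. Section 5.3 shows that under their assumptions alone the answer is no.

**Related Work**

*Noiseless dynamics.* We use the coupling of [GWB25, GB26]. Controlling the local Hessian by the loss comes from [CRBV20, GB26]. The use of loss monotonicity after a cutoff time is taken from [GB26].

*Sub-Monte-Carlo errors.* Rotskoff and Vanden-Eijnden [RV18] argued formally that training pushes fluctuations below the Monte Carlo scale. For finite data sets and $c>4$, [CRBV20, Theorem 3.5] proves that time-averaged fluctuations vanish on that scale when first $m\to\infty$ and then $t\to\infty$. This gives no rate at finite $m$. A related super-convergence of stationary point sets appears in [CKKBO25].

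*Tools.* Chizat, Colombo, Colombo and Fernández-Real [CCCF26] combine interpolation with density lower bounds to prove convergence of the mean-field flow. We apply these ingredients to its fluctuations. Our regularized norms and covariance estimate are adapted from kernel regression and quadrature [CD07, Bac17]. Our Lyapunov function is modeled on the classical "squared distance plus $t$ times energy" for convex gradient flows.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for Hilbert norms. On $(\mathbb R^d)^m$ we use $\|\Lambda\|^2=\frac1m\sum_i|\Lambda_i|^2$. The symbol $\lesssim$ hides factors that depend only on the constant $C$ of Section 2. For a *fixed problem*, $O(\cdot)$ may depend on the dimension, the features and the mean-field flow. Finally, $\mathcal P_j$ is the space of polynomials of degree at most $j$, restricted to the sphere.

## 2 Setting and Preliminaries

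### 2.1 Features and Loss

Let $\mathcal S$ be $\mathbb R^d$, or $\mathbb S^{d-1}$ with $d\ge2$. Let $P_w$ be the tangent projection at $w$, and let $\nabla$ be the tangential gradient, viewed as a vector in $\mathbb R^d$. Put
$$[U]:=\max\{\sup|\nabla U|,\ \operatorname{Lip}(\nabla U)\}.$$
A shortest geodesic is at most $\pi/2$ times as long as its chord. Integrating along it gives
$$|U(w')-U(w)|\le2[U]\,|w'-w|,\qquad |U(w')-U(w)-\nabla U(w)^\top(w'-w)|\le2[U]\,|w'-w|^2.\tag{1}$$

Let $\mathcal H$ be a separable real Hilbert space, $\Phi:\mathcal S\to\mathcal H$ a feature map and $f^*\in\mathcal H$ a target. Define
$$f_\rho=\int\Phi\,d\rho,\qquad\mathcal L(\rho)=\|f_\rho-f^*\|^2,\qquad U_h(w)=\langle\Phi(w),h\rangle .$$
For a network, $\mathcal H$ is $L^2$ of the input law, $\Phi(w)=\sigma(w^\top\cdot)$ and $f^*=\mathbb E[y\mid x]$. Taking $\mathcal H$ to be a reproducing kernel Hilbert space gives kernel mean discrepancies.

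**Assumption 1** (Smoothness). For some $C\ge1$, we have $[U_h]\le C\|h\|$ for all $h$, the law $\rho_0$ is supported in $\{|w|\le C\}$, and $\mathcal L(\rho_0)\le C^2$.

By Hölder's inequality, this follows from the regularity assumption of [GB26], with $C$ polynomial in their constant.

### 2.2 The Two Dynamics and Their Coupling

The mean-field flow is $\rho_t=(\xi_t)_\#\rho_0$, where
$$\dot\xi_t=-\nabla U_{r_t}(\xi_t),\qquad\xi_0=\mathrm{id},\qquad r_t=f_{\rho_t}-f^*.$$
With $\mathcal L_t=\|r_t\|^2$ and $\beta_t^2=\int|\nabla U_{r_t}|^2d\rho_t$, we have $\dot{\mathcal L}_t=-2\beta_t^2$.

We identify $\theta\in\mathcal S^m$ with its empirical law and set $G_\theta h=(\nabla U_h(\theta_i))_{i\le m}$. Then
$$\|G_\theta h\|\le[U_h],\qquad\|G_\theta h-G_{\theta'}h\|\le[U_h]\,\|\theta-\theta'\|.\tag{2}$$
The population velocity is $\nu(\theta)=-\frac12\nabla\mathcal L(\theta)=-G_\theta(f_\theta-f^*)$. Let $\hat{\mathcal L}$ be the training loss, and put $\hat\nu=-\frac12\nabla\hat{\mathcal L}$. For a network, $\hat{\mathcal L}$ is the empirical risk minus the empirical risk of $f^*$.

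As in [GB26], training starts from i.i.d. points $w_i\sim\rho_0$ and follows
$$\dot\theta_t=P_{\theta_t}\hat\nu(\theta_{\eta\lfloor t/\eta\rfloor}),$$
where $\eta=0$ means gradient flow. The empirical law of $\theta_t$ is $\hat\rho_t$.

**Assumption 2** (Training loss). For some $\epsilon_n\in[0,1]$ and all $\theta,\theta'$,
$$\|\hat\nu(\theta)-\nu(\theta)\|\le\epsilon_n(1+\|\theta\|),\qquad|\hat{\mathcal L}(\theta)-\mathcal L(\theta)|\le\epsilon_n,$$
$$\|\hat\nu(\theta')-\hat\nu(\theta)\|\le C\big(1+\sqrt{\mathcal L(\theta)}\big)\|\theta'-\theta\|.$$

Up to constants, these bounds hold on the event in Assumption 2 of [GB26], where $\epsilon_n=\tilde O(\sqrt{d/n})$. If $\hat{\mathcal L}=\mathcal L$, they follow from (1) and (2) with $\epsilon_n=0$, after enlarging $C$.

The coupled mean-field particles are $X_t=(\xi_t(w_i))_{i\le m}$. We study
$$\Delta_t=\theta_t-X_t,\qquad e_t=f_{\theta_t}-f_{\rho_t},\qquad g_t=f_{X_t}-f_{\rho_t}.$$

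### 2.3 Interpolation Profiles

**Definition 2.** A *profile* is a nonincreasing function $\kappa:[0,\infty)\to(0,1]$ such that $\kappa(0)=1$, the product $(1+t)\kappa(t)$ is nondecreasing, and
$$[U_h]^2\le C^2\kappa(t)\Big(\|h\|^2+(1+t)\int|\nabla U_h|^2d\rho_t\Big)\qquad\text{for all }t\ge0,\ h\in\mathcal H.\tag{3}$$

By Assumption 1, **the constant function $\kappa\equiv1$ is always a profile**. The next proposition, proved in Appendix A, supplies decaying ones. It needs no lower bound on the spectrum of the kernel.

We call a network *analytic* if $x$ is subgaussian and $\sigma$ extends holomorphically, with polynomial growth, to a strip around $\mathbb R$. Examples include tanh, softplus and GELU.

**Proposition 3.** *Let $\mathcal S=\mathbb S^{d-1}$.*

*(a) If $\rho_0$ dominates a positive multiple of $\mathrm{Unif}$ and $S_0<\infty$, then the flow is diffuse and $\mathcal L_t\le S_0^2/t^2$.*

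*(b) If the flow is diffuse and the derivatives of $U_h$ of orders $1,\dots,k$ are $O(\|h\|)$, with $k\ge3$, then $(1+t)^{-\alpha_k}$ is a profile.*

*(c) If the flow is diffuse and the network is analytic, there is a profile $\kappa(t)\asymp\log^{3(d+1)/2}(e+t)/(1+t)$.*

*(d) If $\sigma$ is a polynomial of degree $k$, $\rho_0=\mathrm{Unif}$ and $S_0<\infty$, then $\min\{1,N/(1+t)\}$ is a profile. Here $N=(de^{S_0})^{C'}$, and $C'$ depends only on $C$ and $k$.*

*In (b) and (c), $C$ is first enlarged by a problem-dependent factor.*

## 3 Technical Approach

This section is motivation only. Suppose that the mean-field flow rests at a law $\rho$ with zero loss. The linearized error solves $\dot e=-\Theta e$, where $\langle h,\Theta h\rangle=\int|\nabla U_h|^2d\rho$. Hence
$$\|e_t\|^2\lesssim\big\langle g_0,(I+(1+t)\Theta)^{-1}g_0\big\rangle .$$
The right side is the squared norm of $g_0$ in the dual of the norm appearing in (3). By (1) and (3), each of the $m$ summands of $g_0$ has dual norm $O(\sqrt{\kappa(t)})$. This suggests $\|e_t\|^2\approx\kappa(t)/m$.

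The same inequality weakens the decay requirement. On average $t\beta_t^2$ is at most of order $\mathcal L_t$. So (3) bounds the local Hessian $[U_{r_t}]$ by roughly $\sqrt{\kappa(t)\mathcal L_t}$, in place of $\sqrt{\mathcal L_t}$. For $\kappa(t)\approx1/t$, this is integrable as soon as $c>1$.

The difficulty is to control the nonlinear terms for a time that may be super-polynomial in $m$. To do so we differentiate $\|\Delta_t\|^2+t\|e_t\|^2$ along the exact dynamics. The resulting dissipation is $\|e_t\|^2+t\|G_{\theta_t}e_t\|^2$, which is the empirical version of the norm in (3). The sampling errors and the Taylor remainder can all be absorbed by this dissipation, and each gains a factor $\kappa(t)$.

## 4 Formal Statement and Proof of the Main Result

### 4.1 Formal Theorem Statement

Given a profile $\kappa$ and $\delta\in(0,1)$, set
$$S=1+\int_0^\infty\!\sqrt{\kappa(t)\mathcal L_t}\,dt,\qquad K(t)=1+\int_0^t\kappa(s)\,ds,\qquad\mu=\frac{\log(8dm/\delta)}m,$$
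$$R(t)=\eta^2+\mu K(t)+(1+t)^2\epsilon_n^2 .$$
Note that $S\le S_0$ for every profile. Throughout this section, Assumptions 1 and 2 hold and $\eta\le\eta_0$, where $\eta_0>0$ depends only on $C$.

**Theorem 4.** *Suppose $S<\infty$, and let $A=e^{C_*S}$, where $C_*$ is large enough in terms of $C$. Let $T\ge0$ satisfy*
$$A\,K(T)R(T)\le1.\tag{4}$$
*With probability at least $1-\delta$ over the initialization,*
$$\|\Delta_t\|^2+(1+t)\|e_t\|^2\le A\,R(t)\qquad\text{for all }t\le T,\tag{5}$$
$$\max\{\|e_t\|^2,\ \mathcal L(\theta_t)\}\le\frac{A\,R(T)}{1+T}+6\mathcal L_T+4\epsilon_n\qquad\text{for all }t\ge T.\tag{6}$$

**Corollary 5** (Power profiles). *Suppose $(1+t)^{-\alpha}$ is a profile, with $0\le\alpha<1$, and $S<\infty$. The latter holds if $\mathcal L_t=O(t^{-c})$ with $c>2-\alpha$. With probability at least $1-\delta$, for all $t\ge0$,*
$$\|e_t\|^2\le e^{C'S}\Big(\frac{\mu+\eta^2}{(1+t)^\alpha}+(\mu+\eta^2)^{\frac{2-\alpha}{2-2\alpha}}+\epsilon_n\Big),$$
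*where $C'$ depends only on $C$ and $\alpha$.*

The case $\alpha=0$ is the setting of [GB26]. For $\alpha=\alpha_k$, the middle exponent equals $1+\frac{k-2}{d+1}$, which gives the first part of Theorem 1.

**Corollary 6** (Analytic activations). *Fix an analytic network on the sphere whose flow is diffuse and has $\mathcal L_t=O(t^{-c})$ for some $c>1$. Let $\epsilon_n=0$, $\eta\le m^{-1/4}$ and $T=\exp(m^{1/(3d+6)})$. For large $m$, with probability at least $1-1/m$,*
$$\|\Delta_t\|^2+(1+t)\|e_t\|^2=O\Big(\eta^2+\frac{\log m}m\log^{\frac{3d+5}2}(e+t)\Big)\qquad\text{for }t\le T,$$
*and $\|e_t\|^2+\mathcal L(\theta_t)=O(1/T)$ for $t\ge T$.*

In particular, $O(\log^{3d+6}(1/\epsilon))$ neurons reach loss $\epsilon$.

**Corollary 7** (Polynomial activations in high dimension). *In the setting of Proposition 3(d), let $\epsilon_n=0$ and $\epsilon\le1/2$. Let $B=(de^{S_0})^{C''}$, with $C''$ large enough in terms of $C$ and $k$. Suppose that $m\geq 2$,*
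$$m/\log m\ge B\log^2(1/\epsilon)\qquad\text{and}\qquad B\eta^2\log(1/\epsilon)\le1.$$
*Then, with probability at least $1-1/m$, we have $\mathcal L(\theta_t)\le\epsilon$ for all $t\ge4S_0/\epsilon$.*

**Corollary 8** (Other observables). *In Corollary 6, let $\eta=0$. Suppose there is $b\ge1$ such that, for all $j\ge1$, every $P\in\mathcal P_j$ equals some $U_h$ with $\|h\|\le e^{O(j^b)}\|P\|_\infty$. Then for every $\epsilon\in(0,1)$ there is $s$ such that, for large $m$ and with probability at least $1-2/m$,*
$$\sup_{t\ge0}\|\hat\rho_t-\rho_t\|_{H^{-s}(\mathbb S^{d-1})}\le m^{-1/2+\epsilon}.$$

### 4.2 Preliminary Lemmas and Notation

Set
$$D_t=[U_{r_t}],\qquad\Psi_t^2=\kappa(t)\big(\mathcal L_t+(1+t)\beta_t^2\big).$$
By (3), $\sup_w|\dot\xi_t(w)|\le D_t\le C\Psi_t$. Definition 2 also gives
$$1\le(1+t)\kappa(t)\le K(t),\qquad\log(1+t)\le K(t).\tag{7}$$
The following three lemmas are proved in Section 4.4.

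**Lemma 9** (Mean-field estimates). *We have $\int_0^\infty\Psi_t\,dt\lesssim S$ and $\int_0^\infty(1+t)\Psi_t^2\,dt\lesssim S^2$. Moreover, $(1+t)^2\kappa(t)\mathcal L_t\lesssim S^2$, and $|w|\lesssim S$ on the support of every $\rho_t$.*

**Lemma 10** (Discretization). *The defect $b_t=\dot\theta_t-\nu(\theta_t)$ satisfies*
$$\|b_t\|\lesssim\eta\|\nu(\theta_t)\|+\epsilon_n(1+\|\theta_t\|).$$
*For $t\ge s$ we have $\mathcal L(\theta_t)\le\mathcal L(\theta_s)+2\epsilon_n$. Also $\|e_t\|\lesssim1$ for all $t$.*

**Lemma 11** (Concentration). *Assume (4). There is a process $\zeta_t\ge0$ such that the following statements hold with probability at least $1-\delta$.*

*(i) Let $t\le T$, $h\in\mathcal H$ and $\theta\in\mathcal S^m$ satisfy $32C^2K(T)\|\theta-X_t\|^2\le1$. With $Q=\kappa(t)\big(\|h\|^2+(1+t)\|G_\theta h\|^2\big)$,*
$$[U_h]\lesssim\sqrt Q,\qquad|\langle h,g_t\rangle|\lesssim S\sqrt{\mu Q},\qquad|\langle h,\dot g_t\rangle|\lesssim\zeta_t\sqrt{\mu Q}.$$

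*(ii)* $\displaystyle\int_0^T\kappa(t)(1+t)^2\big(\|\dot X_t\|^2+\zeta_t^2\big)\,dt\lesssim S^2$.

*The implied constants do not depend on $C_*$.*

### 4.3 Proof of Theorem 4 and Its Corollaries

**Proof of Theorem 4.** Work on the event of Lemma 11, and omit time indices where possible. Define
$$\omega=\frac{1+t}S,\qquad q=G_\theta e,\qquad\mathcal E=\eta^2+\|\Delta\|^2+\omega\|e\|^2,\qquad\mathcal I=\|e\|^2+\omega\|q\|^2 .$$
Lemma 11(i), with $t=0$, $\theta=X_0$ and $h=g_0=e_0$, gives $\|e_0\|\lesssim S\sqrt\mu$. Hence $\mathcal E_0\lesssim SR(0)$. By (4), the inequality
$$32C^2S\,K(T)\,\mathcal E_t\le1\tag{8}$$
is strict at $t=0$. Let $[0,\bar t\,]$ be the largest initial subinterval of $[0,T]$ on which (8) holds. On this interval, Lemma 11(i) applies to $\theta_t$, and $\|\theta_t\|\le\|X_t\|+1\lesssim S$.

*Step 1: differentiating the two errors.* Put $p=(G_\theta-G_X)r$, so that $\|p\|\le D\|\Delta\|$. Since $\dot X=-G_Xr$,
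$$\nu(\theta)=\dot X-q-p,\qquad\dot\Delta=-q-p+b.$$
Apply (1) to $U_e$ at the base points $\theta_i$ and average over $i$. Since $f_\theta-f_X=e-g$, this gives
$$\langle\Delta,q\rangle\ge\langle e,e-g\rangle-2[U_e]\|\Delta\|^2.$$
Therefore
$$\tfrac d{dt}\|\Delta\|^2\le-2\|e\|^2+2\langle e,g\rangle+4[U_e]\|\Delta\|^2+2\|\Delta\|(\|p\|+\|b\|).\tag{9}$$
Differentiating $e=f_\theta-f_X+g$ gives
$$\langle e,\dot e\rangle=\langle q,\dot\Delta\rangle+\langle(G_\theta-G_X)e,\dot X\rangle+\langle e,\dot g\rangle.$$
By (2), it follows that
$$\tfrac d{dt}\|e\|^2\le-2\|q\|^2+2\|q\|(\|p\|+\|b\|)+2[U_e]\|\Delta\|\|\dot X\|+2\langle e,\dot g\rangle.\tag{10}$$

*Step 2: the discretization defect.* By Lemma 10 and $\|\dot X\|\le D$,
$$\|p\|+\|b\|\le C_1\eta\|q\|+W,\qquad W:=C_1\big(D\sqrt{\mathcal E}+S\epsilon_n\big).$$
Here and below, $C_1,C_2,C_3$ depend only on $C$. We may assume $C_1\eta_0\le1/4$. Then
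$$2\|q\|(C_1\eta\|q\|+W)\le\|q\|^2+2W^2,\qquad2\eta\|\Delta\|\|q\|\le[U_e]\,\mathcal E .$$
Add (9) to $\omega$ times (10), and use $\dot\omega\le1$. We obtain
$$\dot{\mathcal E}+\mathcal I\le C_2\Big(|\langle e,g\rangle|+[U_e]\mathcal E+\omega[U_e]\sqrt{\mathcal E}\,\|\dot X\|+\omega|\langle e,\dot g\rangle|+\sqrt{\mathcal E}\,W+\omega W^2\Big).\tag{11}$$

*Step 3: absorption by the dissipation.* Apply Lemma 11(i) with $h=e$, for which $Q\le S\kappa\mathcal I$. The first four terms on the right of (11) are at most a constant times
$$\sqrt{S\kappa\mathcal I}\,\Big(S\sqrt\mu+\mathcal E+\omega\sqrt{\mathcal E}\,\|\dot X\|+\omega\zeta\sqrt\mu\Big).$$
Young's inequality now cancels $\mathcal I$. Since $S\omega^2=(1+t)^2/S$, we are left with
$$\dot{\mathcal E}\lesssim a_t\mathcal E+\mu\kappa\Big(S^3+\frac{(1+t)^2\zeta^2}S\Big)+S\epsilon_n\sqrt{\mathcal E}+S(1+t)\epsilon_n^2,\tag{12}$$
where
$$a_t=S\kappa\mathcal E+D+\frac{(1+t)D^2+\kappa(1+t)^2\|\dot X\|^2}S .$$
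By (8), the first term of $a_t$ has integral at most $1$ over $[0,\bar t\,]$. Lemmas 9 and 11(ii) bound the other terms. Thus $\int_0^{\bar t}a_t\,dt\lesssim S$.

*Step 4: closing the estimate.* Fix $t_1\le\bar t$. On $[0,t_1]$, the last two terms of (12) are at most
$$\frac{S\mathcal E}{1+t_1}+2S(1+t_1)\epsilon_n^2 .$$
By Lemma 11(ii), the second term of (12) has integral $\lesssim S^3\mu K(t_1)$. Grönwall's inequality gives
$$\mathcal E_{t_1}\le e^{C_3S}R(t_1).$$
Since $C_3$ does not depend on $C_*$, condition (4) makes (8) strict at $\bar t$ once $C_*$ is large. By continuity, $\bar t=T$. The left side of (5) is at most $S\mathcal E_t$, so (5) holds, even with $A/4$ in place of $A$.

*Step 5: later times.* For $t\ge T$, Lemma 10 gives
$$\mathcal L(\theta_t)\le2\|e_T\|^2+2\mathcal L_T+2\epsilon_n.$$
Also $\|e_t\|^2\le2\mathcal L(\theta_t)+2\mathcal L_T$. Together these prove (6). ∎

**Proof of Corollary 5.** Let $u=\mu+\eta^2$, and define
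$$\tau=\min\big\{u^{-\frac1{2-2\alpha}},\ \epsilon_n^{-\frac2{3-\alpha}}\big\},\qquad A_1=\Big(\frac{2A}{(1-\alpha)^2}\Big)^{\frac1{2-2\alpha}}.$$
Since $\epsilon_n\le1$, we have $\tau^{-(2-\alpha)}\le u^{(2-\alpha)/(2-2\alpha)}+\epsilon_n$. If $\tau<A_1$, the claim follows from $\|e_t\|\lesssim1$.

Otherwise take $1+T=\tau/A_1$. The bound $K(t)\le(1+t)^{1-\alpha}/(1-\alpha)$ gives (4). It also gives, for $t\le T$,
$$\frac{R(t)}{1+t}\le\frac{u(1+t)^{-\alpha}}{1-\alpha}+\tau^{-(2-\alpha)}.$$
Finally, $u(1+T)^{-\alpha}\le A_1\tau^{-(2-\alpha)}$, and Lemma 9 gives $\mathcal L_T\lesssim S^2A_1^2\tau^{-(2-\alpha)}$. Insert these bounds into (5) and (6). ∎

**Proof of Corollary 6.** Use the profile of Proposition 3(c), with $\delta=1/m$. Then $S<\infty$ because $c>1$, and $K(t)=O(\log^{(3d+5)/2}(e+t))$. Hence $K(T)^2=o(m/\log m)$, so (4) holds for large $m$. Apply (5) and (6), noting that $AR(T)\le1$ and $\mathcal L_T=O(1/T)$. ∎

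**Proof of Corollary 7.** Use Proposition 3(d), with $\delta=1/m$ and $T=4S_0/\epsilon$. Then $K(T)\lesssim NS_0\log(1/\epsilon)$, so the hypotheses imply (4). The right side of (6) is at most $1/T+6S_0^2/T^2\le\epsilon$. ∎

**Proof of Corollary 8.** Let $a=\epsilon/(3d+6)$, $T_1=\exp(m^a)$ and $s=d+b/a$. Consider test functions with $\|\varphi\|_{H^s}\le1$. Their Lipschitz constants are $O(1)$.

First let $t\le T_1$. Corollary 6 gives $\|\Delta_t\|=O(m^{-1/2+\epsilon/2})$, so it remains to compare $X_t$ with $\rho_t$. Consider the $O(\sqrt m)$ times at which $\sqrt m\int_0^tD$ first reaches an integer. At these times, apply (13) below in $H^{-s}$ with $p=2\log m$, then Markov's inequality and a union bound. Until the next such time, each characteristic moves by at most $m^{-1/2}$. So, with probability $1-1/m$, the $H^{-s}$ distance between the empirical law of $X_t$ and $\rho_t$ is $O(\sqrt{\log m/m})$ for all $t$.

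Now let $t\ge T_1$. Corollary 6 gives $\|e_t\|^2=O(1/T_1)$. Let $\varphi_j$ be the projection of $\varphi$ onto $\mathcal P_j$, with $j=\lceil m^{a/(2b)}\rceil$. Sobolev embedding gives $\|\varphi_j\|_\infty=O(1)$ and
$$\|\varphi-\varphi_j\|_\infty=O(j^{d-s})=O(m^{-1/2}).$$
Writing $\varphi_j=U_h$, we get
$$\Big|\int\varphi_j\,d(\hat\rho_t-\rho_t)\Big|=|\langle h,e_t\rangle|\le\exp\big(O(m^{a/2})-m^a/2\big)\le\frac1m .\qquad∎$$

### 4.4 Proof of Preliminary Lemmas

**Proof of Lemma 9.** Let $t_j=2^j-1$, $I_j=[t_j,t_{j+1}]$ and $u_j=2^j\sqrt{\kappa(t_j)\mathcal L_{t_j}}$. Since $\kappa\mathcal L$ is nonincreasing, $u_j\le2\int_{I_{j-1}}\sqrt{\kappa\mathcal L}$ for $j\ge1$. Hence $\sum_ju_j\le C+2S$.

The energy identity gives $\int_{I_j}\beta^2\le\mathcal L_{t_j}/2$, so $\int_{I_j}\Psi^2\le2^{1-j}u_j^2$. Consequently,
$$\int_{I_j}\Psi\le\sqrt2\,u_j,\qquad\int_{I_j}(1+t)\Psi^2\le4u_j^2.$$
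Summing over $j$ proves the two integral bounds. Monotonicity also gives $(1+t)\sqrt{\kappa(t)\mathcal L_t}\le C+S$. The support bound follows from $|\dot\xi_t|\le C\Psi_t$. ∎

**Proof of Lemma 10.** Assumption 1 and (1) give $\mathcal L(\theta_0)\lesssim1$. Suppose that $\hat{\mathcal L}$ has not increased up to a grid time $s$. Then $\mathcal L(\theta_s)\le\mathcal L(\theta_0)+2\lesssim1$. For $t\in[s,s+\eta)$, Assumption 2 gives
$$\|\hat\nu(\theta_t)-\hat\nu(\theta_s)\|\lesssim\|\theta_t-\theta_s\|\le\eta\|\hat\nu(\theta_s)\|.$$
The vector $\hat\nu(\theta_t)$ is tangent at $\theta_t$. So, for small $\eta_0$,
$$\|\dot\theta_t-\hat\nu(\theta_t)\|\lesssim\eta\|\hat\nu(\theta_t)\|,\qquad\tfrac d{dt}\hat{\mathcal L}(\theta_t)=-2\langle\hat\nu(\theta_t),\dot\theta_t\rangle\le0 .$$
By induction, these bounds hold on every step. They are immediate when $\eta=0$. All three claims now follow from the first two bounds of Assumption 2. ∎

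**Proof of Lemma 11.** We use two published inequalities.

- [Pin94, Theorem 4.1]. Let $Y_i$ be i.i.d. in a separable Hilbert space, with $\|Y_i\|\le B$ and $\mathbb E\|Y_i\|^2\le v^2$. For $p\ge2$,
$$\Big(\mathbb E\Big\|\frac1m\sum_iY_i-\mathbb EY_1\Big\|^p\Big)^{1/p}\lesssim v\sqrt{p/m}+Bp/m.\tag{13}$$
- [Tro15, Theorem 7.7.1]. Let $Z_i$ be independent centered Hermitian matrices, with $Z_i\preceq I$ and $\sum_i\mathbb EZ_i^2\preceq V$. For $x\ge\|V\|^{1/2}+1/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge x\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-x^2/2}{\|V\|+x/3}\Big).\tag{14}$$

Put $\ell=m\mu>2$ and $N=C^2K(T)$. Condition (4) gives $\mu K(T)^2\le1/A$. In particular, $m\ge A$ and $N/m\le N\mu\le C^2/A$.

*A net in time.* Take the times $s\le T$ at which $\log_2(1+s)+\sqrt m\int_0^sD$ is an integer. By (7) and Lemma 9 there are $\lesssim S\sqrt m$ of them, hence at most $m$. If $s=s(t)$ is the last net time not exceeding $t$, then
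$$\kappa(s)\le2\kappa(t),\qquad\sup_w|\xi_t(w)-\xi_s(w)|\le m^{-1/2}.\tag{15}$$
For each net time, define
$$M_s(h)=\|h\|^2+(1+s)\int|\nabla U_h|^2d\rho_s,\qquad\|h\|_s^2=C^2\kappa(s)M_s(h).$$
Then $\|\cdot\|_s$ is an equivalent Hilbert norm, and $[U_h]\le\|h\|_s$ by (3). Denote its dual norm by $\|\cdot\|_{s,*}$.

*The sampling error.* By (1) and Lemma 9, each vector $\Phi(\xi_s(w_i))-f_{\rho_s}$ has dual norm $\lesssim S$. Apply (13) with $p=\ell$, then Markov's inequality. Except with probability $e^{-\ell}$,
$$\|g_s\|_{s,*}\lesssim S\sqrt\mu .\tag{16}$$

*The empirical norm.* In the inner product defined by $M_s$, let $\Gamma_i$ represent the quadratic form $h\mapsto(1+s)|\nabla U_h(\xi_s(w_i))|^2$. It has rank at most $d$, and $\mathbb E\Gamma_i\preceq I$. By (3) and (7), $0\preceq\Gamma_i\preceq NI$. We claim that, except with probability $e^{-\ell}$,
$$\mathbb E\Gamma_1-\frac1m\sum_i\Gamma_i\preceq\frac12I.\tag{17}$$
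This is automatic if $\|\mathbb E\Gamma_1\|\le1/2$. Otherwise, apply (14) with $Z_i=\mathbb E\Gamma_i-\Gamma_i$, $V=mN\,\mathbb E\Gamma_1$ and $x=m/2$. The failure probability is at most $8dNe^{-m/(10N)}$. This is at most $e^{-\ell}$, because $8dN\le e^\ell$ and $m/(10N)\ge2\ell$ for large $C_*$. If $\mathcal H$ is infinite-dimensional, apply this argument to increasing finite-dimensional subspaces with dense union. The failure events increase, so the same bound holds in the limit.

*Proof of (i).* Assume (16) and (17) at every net time, and let $s=s(t)$. By (17) and (2),
$$\tfrac12M_s(h)\le\|h\|^2+(1+s)\|G_{X_s}h\|^2\le\|h\|^2+2(1+t)\|G_\theta h\|^2+2N\|\theta-X_s\|^2M_s(h).$$
The hypothesis on $\theta$ and (15) give $N\|\theta-X_s\|^2\le\frac1{16}+\frac{2N}m\le\frac18$. Absorbing the last term and using (15), we get $\|h\|_s^2\le16C^2Q$. This proves the first bound.

The second bound follows from (16) and $|\langle h,g_t-g_s\rangle|\le4[U_h]m^{-1/2}$. The third holds with $\zeta_t:=\mu^{-1/2}\|\dot g_t\|_{s(t),*}$.

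*Proof of (ii).* The vector $\dot g_t$ is the centered average of the functionals $h\mapsto\nabla U_h(\xi_t(w_i))^\top\dot\xi_t(w_i)$. Their dual norms are at most $|\dot\xi_t(w_i)|$, which is bounded by $D_t$ and has second moment $\beta_t^2$. Apply (13) to these functionals with $p=2\ell$, and to the scalars $|\dot\xi_t(w_i)|^2$ with $p=\ell$. This gives
$$\big\|\,\zeta_t^2+\|\dot X_t\|^2\,\big\|_{L^\ell(\mathbb P)}\lesssim\beta_t^2+\mu D_t^2 .$$
By (7) and $\mu K(T)\le1$,
$$\kappa(t)(1+t)^2(\beta_t^2+\mu D_t^2)\lesssim(1+t)\Psi_t^2\qquad\text{for }t\le T.$$
Minkowski's inequality and Lemma 9 bound the $L^\ell$ norm of the integral in (ii) by a constant times $S^2$. Markov's inequality then proves (ii), except with probability $e^{-\ell}$.

The total failure probability is at most $(2m+1)e^{-\ell}\le\delta$. ∎

## 5 Examples

### 5.1 Slowly Converging Sobolev Flows

Consider the loss $\|\rho-\rho^*\|_{\dot H^{-s}}^2$ on the torus $\mathbb T^d$, with $s>2+d/2$. Let $\gamma>d/2$, and let $\rho_0\in H^\gamma$ and $\rho^*\in H^{\gamma+s}$ be strictly positive densities. If they are close enough in $\dot H^{-s}$, then [CCCF26, Theorem 1.4] gives
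$$\mathcal L_t=O(t^{-c})\ \text{ with }\ c=\frac{\gamma+s}{s-1},\qquad\sup_t\|\rho_t\|_{H^\gamma}<\infty .$$
By interpolation, $\rho_t\to\rho^*$ uniformly. The flow is Lipschitz on bounded time intervals, so the density is bounded below for all time.

Lift the problem periodically to $\mathbb R^d$, with $\mathcal H=\dot H^s$ and $U_h=h$. Splitting the Fourier series at frequency $J\ge1$ and using Cauchy–Schwarz gives
$$[h]^2=O\big(J^{d+2}\|\nabla h\|_{L^2}^2+J^{d+4-2s}\|h\|^2\big).$$
The choice $J^{2s-2}=1+t$ yields the profile $(1+t)^{-\alpha}$ with $\alpha=\frac{2s-4-d}{2s-2}$, after enlarging $C$.

The condition $c>2-\alpha$ is exactly $\gamma>d/2$. So Corollary 5 applies to *every* one of these flows. For $\eta=0$ it gives
$$\|e_t\|^2=\tilde O\big(m^{-1}(1+t)^{-\alpha}+m^{-\frac{2s+d}{2d+4}}\big).$$
When $\gamma<s-2$, the exponent $c$ is below $2$, outside the range of [GB26].

### 5.2 The Floor in Corollary 6 Has the Right Form

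Let $x\sim\mathcal N(0,I_d)$ and $\sigma=\cos+\sin$. For a multi-index $\iota$ and a unit vector $w$, Gaussian integration by parts gives
$$\mathbb E[\sigma(w^\top x)\mathrm{He}_\iota(x)]=\pm e^{-1/2}w^\iota,\qquad\|\mathrm{He}_\iota\|^2=\iota!\,.$$
On the sphere, the even and odd parts of $P\in\mathcal P_j$ agree with homogeneous polynomials of degree at most $j$. By polarization, their coefficients have total size $e^{O(j)}\|P\|_\infty$. Hence $P=U_h$ with $\|h\|\le e^{O(j\log(2j))}\|P\|_\infty$. In particular, the extra hypothesis of Corollary 8 holds.

Now take $\rho_0=\mathrm{Unif}$ and $f^*=f_{\rho_0}$, so that Corollary 6 applies. Choose $j=O(m^{1/(d-1)})$ with $\dim\mathcal P_j>m$. For any $\theta\in\mathcal S^m$, some $P\in\mathcal P_j$ with $\|P\|_\infty=1$ vanishes at every neuron. Write $P^2=U_h$. By (18) in the appendix,
$$\langle h,f^*-f_\theta\rangle=\int P^2\,d\mathrm{Unif}\ge1/\dim\mathcal P_j .$$
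Thus every width-$m$ network has loss at least $\exp(-O(m^{1/(d-1)}\log m))$. The exponent $1/(3d+6)$ in Corollary 6 is therefore optimal up to a universal constant factor.

### 5.3 General Observables Need an Extra Hypothesis

Let $\mathcal S=\mathbb R$, $\sigma=\tanh$ and $y=0$. Let $x$ be uniform on two points $0<x_1<x_2$ with $\mathbb Ex^2=1$, and take $\rho_0=\frac12(\delta_1+\delta_{-1})$. The assumptions of [GB26] hold, with $\mathcal L_t\equiv0$ and $\rho_t\equiv\rho_0$. As in [WY26], the source of error is the random imbalance between atoms.

**Proposition 12.** *Train by gradient flow on the population loss. There is a smooth, compactly supported function $\varphi$ with the following property. For large $m$, with probability at least $1/2$, we have $\int\varphi\,d(\hat\rho_t-\rho_t)\ge1$ at some time $t=O(m)$.*

**Proof.** A fraction $\frac{1+z}2$ of the neurons sits at $a_t$ and the rest sit at $-b_t$, where $a_0=b_0=1$. By the central limit theorem, $\frac1{2\sqrt m}\le|z|\le\frac13$ with probability at least $1/2$. The residual and velocities are
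$$r=z\Phi(a)+\tfrac{1-z}2\big(\Phi(a)-\Phi(b)\big),\qquad\dot a=-\langle\Phi'(a),r\rangle,\qquad\dot b=\langle\Phi'(b),r\rangle .$$
At $w=1$ we have $\langle\Phi,\Phi'\rangle>0$. Both $\det(\Phi,\Phi')$ and $\det(\Phi',\Phi'')$ are nonzero there, because $2x/\sinh2x$ and $x\tanh x$ are strictly monotone for $x>0$.

Fix a small $\varrho\in(0,1)$, and suppose that $a,b\in[1-\varrho,1+\varrho]$. Taking the determinant of $r$ with $\Phi(a)-\Phi(b)$ shows that $\|r\|\gtrsim|z|$. This bound is immediate if $a=b$. There are two cases.

- If $|a-b|$ is at most a small constant times $|z|$, then $|\dot a|\gtrsim|z|$.
- Otherwise, $|\dot a|+|\dot b|\gtrsim|\det(\Phi'(a),\Phi'(b))|\,\|r\|\gtrsim z^2$.

In both cases the loss decreases at a rate $\gtrsim z^4$. Its initial value is $O(z^2)$. So $a$ or $b$ reaches $1\pm\varrho$ within time $O(z^{-2})=O(m)$. Each group has mass at least $1/3$. It suffices to take $\varphi\ge0$ equal to $0$ at $\pm1$ and to $3$ at the four points $\pm1\pm\varrho$. ∎

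## 6 Conclusions and Future Work

For diffuse flows, the smoothness of the features controls both how slowly the mean-field loss may decay and how quickly a finite network loses its sampling error. Three questions remain open.

1. When $S_0=\infty$, diffuseness is a hypothesis on the trajectory, and we have verified the needed density bound only in Section 5.1. Which initial conditions guarantee it?
2. What is the exact floor for analytic activations? Its worst-case exponent lies between $1/(3d+6)$ and $1/(d-1)$.
3. Our bounds are still exponential in $S$. Can the method handle long initial plateaus?

## A Proof of Proposition 3

We first record two facts about polynomials. By rotation invariance, the reproducing kernel of $\mathcal P_j$ is constant on the diagonal. Hence, for $P\in\mathcal P_j$,
$$\|P\|_\infty^2\le\dim\mathcal P_j\int P^2\,d\mathrm{Unif},\qquad\dim\mathcal P_j\le2\min\{(j+1)^{d-1},d^j\}.\tag{18}$$

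Next, suppose that a measure $\rho$ satisfies $\|P\|_\infty^2\le\Gamma\int P^2d\rho$ on $\mathcal P_j$. If $P\in\mathcal P_{j-1}$, then $u^\top\nabla P\in\mathcal P_j$ for every unit vector $u$. Bernstein's inequality on great circles gives
$$[P]^2\le4j^2\,\Gamma\int|\nabla P|^2d\rho\qquad\text{for }P\in\mathcal P_{j-1}.\tag{19}$$

**(a)** Since $D_t\le C\sqrt{\mathcal L_t}$, the bijection $\xi_t$ is $e^{CS_0}$-Lipschitz. Therefore
$$\mathrm{Unif}(\xi_t^{-1}E)\ge e^{-C(d-1)S_0}\,\mathrm{Unif}(E)$$
for every Borel set $E$, so the flow is diffuse. Monotonicity of the loss gives $t\sqrt{\mathcal L_t}\le S_0$.

**(b)** Let $\psi=u^\top\nabla U_h$ with $|u|=1$. Use normal coordinates on a ball of radius $\varrho\le1$ around a point $w$. There, $\psi$ differs from its Taylor polynomial of degree $k-2$ by $O(\varrho^{k-1}\|h\|)$. All norms on polynomials of that degree are equivalent. After rescaling the ball, this gives
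$$|\psi(w)|+\varrho|\nabla\psi(w)|=O\big(\varrho^{-(d-1)/2}\|\psi\|_{L^2(\mathrm{Unif})}+\varrho^{k-1}\|h\|\big).$$
By diffuseness,
$$[U_h]^2=O\Big(\varrho^{-(d+1)}\int|\nabla U_h|^2d\rho_t+\varrho^{2k-4}\|h\|^2\Big).$$
Choosing $\varrho^{-(2k+d-3)}=1+t$ gives (3).

**(c)** Below, $c_1,c_2,c_3>0$ depend on the problem. Fix $x$ and let $M=2+|x|$. The function $u\mapsto\sigma(Mu)$ is holomorphic and bounded by $M^{O(1)}$ on the Bernstein ellipse with parameter $1+c_1/M$. Its $i$th Chebyshev coefficient is therefore at most $M^{O(1)}(1+c_1/M)^{-i}$.

The first two derivatives of the $i$th Chebyshev polynomial are bounded by $i^4$ on $[-1,1]$. So truncation at degree $j-1$ has $C^2$ error at most $M^{O(1)}e^{-c_2j/M}$. Substitute $u=w^\top x/M$ and integrate against $h(x)$. By Cauchy–Schwarz, this produces $P\in\mathcal P_{j-1}$ with
$$[U_h-P]^2\le\|h\|^2\,\mathbb E\big[M^{O(1)}e^{-2c_2j/M}\big]=O\big(e^{-c_3j^{2/3}}\|h\|^2\big).$$
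For the last step, split the expectation at $M=j^{1/3}$ and use the subgaussian tail of $x$.

Combining this with (18), (19) and diffuseness gives
$$[U_h]^2=O\Big(j^{d+1}\Big(\int|\nabla U_h|^2d\rho_t+e^{-c_3j^{2/3}}\|h\|^2\Big)\Big).$$
Take $j=\lceil(\log(e+t)/c_3)^{3/2}\rceil$ and $b=3(d+1)/2$. Then (3) holds for
$$\kappa(t)=\frac{e^b}{e^b+t}\Big(\frac{\log(e^b+t)}b\Big)^b,$$
which has the monotonicity properties required by Definition 2.

**(d)** Here $U_h\in\mathcal P_k$. The divergence of the mean-field velocity lies in $\mathcal P_k$ and is bounded by $dD_t$. By Bernstein's inequality, it is $kdD_t$-Lipschitz in geodesic distance. The log-density of $\rho_t$ is minus the time integral of this divergence along backward characteristics, and those are $e^{CS_0}$-Lipschitz. So the log-density is $\Lambda$-Lipschitz, with
$$\Lambda=1+kdCS_0e^{CS_0}.$$

Let $j=k+1$, and let $\psi$ be a trigonometric polynomial of degree at most $j$. Interpolate it at $2j+1$ nodes $\phi_i\in[-1/\Lambda,1/\Lambda]$ with spacing $\varrho=2/((2j+1)\Lambda)$. Lagrange's formula on the unit circle gives
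$$\|\psi\|_\infty\le\frac{(2\pi/\varrho)^{2j}}{(2j)!}\max_i|\psi(\phi_i)|\le(\pi e\Lambda)^{2j}\max_i|\psi(\phi_i)|.$$
Square this, bound the maximum by the sum, and average over shifts of the nodes. With $\phi$ uniform on $[-1/\Lambda,1/\Lambda]$,
$$\|\psi\|_\infty^2\le\Gamma_0\,\mathbb E\,\psi(\phi)^2,\qquad\Gamma_0=(2j+1)(\pi e\Lambda)^{4j}.\tag{20}$$

Now let $w$ be uniform on the sphere, and let $u$ be a uniform unit tangent vector at $w$. Put $w'=w\cos\phi+u\sin\phi$. Then $w'$ is also uniform, and the density satisfies $\rho_t(w')\ge\rho_t(w)/e$. For $P\in\mathcal P_j$, apply (20) on the great circle $\mathcal C$ determined by $(w,u)$:
$$\int P^2d\rho_t\ge\frac1e\,\mathbb E\big[\rho_t(w)P(w')^2\big]\ge\frac1{e\Gamma_0}\,\mathbb E\Big[\rho_t(w)\sup_{\mathcal C}P^2\Big]\ge\frac1{e\Gamma_0}\int P^2\,d\mathrm{Unif}.$$
The last step uses polar coordinates around $w$.

By (18) and (19), we conclude that $[U_h]^2\le8ej^2d^j\,\Gamma_0\int|\nabla U_h|^2d\rho_t$. The prefactor is at most $(de^{S_0})^{C'}$. Together with $[U_h]\le C\|h\|$, this proves (d). ∎
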